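# Optimal Degree of Parametric Graphs for Unimodal Ranking Bandits under the Dependent Click Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far unimodal methods extend when $K$ items among $L$ are ranked online to maximize the number of clicks. GRAB (Gauthier et al., 2021) handles the Position-Based Model with a graph of degree $L-1$, learned from the clicks on the current best recommendation. Its authors state that the same unimodality holds for the Dependent Click Model (DCM). We show that it does not, and we determine the cost of repairing it.

We allow arbitrary termination probabilities below 1, and any graph in which the neighbors of a recommendation depend on that recommendation and on its click distribution. For fixed $K\geqslant4$ and $L\geqslant 2K$, the smallest degree that makes DCM unimodal is $\Theta(L^{K-3})$. If local optima only have to be within a factor $\alpha\geqslant5$ of the optimum, the exponent of $L$ is $K-\Theta(\alpha\log\alpha)$, provided $K$ exceeds a polynomial in $\alpha$. Static graphs attain both upper-bounds. Finally, an algorithm that is consistent on all click models unimodal for a graph covering DCM has regret $\Omega(L^{K-3}\log T)$ on a DCM instance whose gap does not depend on $L$.

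## 1. Introduction

An online recommender repeatedly displays $K$ items among $L$ and learns from the clicks it receives. There are about $L^K$ recommendations, so it needs some structure to avoid trying them all. *Unimodality* (Combes & Proutière, 2014) is one such structure. It asks that every sub-optimal recommendation have a better neighbor in a graph. The learner then explores only around its current best recommendation, the *leader*, and its regret scales with the degree of the graph.

Gauthier et al. (2021) observed that the graph can itself be learned from the clicks on the leader. For the *Position-Based Model* (PBM), this lowers the degree from $\Theta(LK)$ to $L-1$ and gives their algorithm, GRAB, an $\mathcal O(L/\Delta\log T)$ regret. They state without proof (Sections 3.1 and 5.1) that their unimodality assumption also holds for the *Cascading Model* (CM) and the *Dependent Click Model* (DCM). They also suggest extending the approach to more general users.

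In this paper, we determine how small a learned graph can be (Table 1). For PBM, GRAB's degree is exactly optimal. For DCM, with the number of clicks as the reward and no order imposed on the termination probabilities, the graph must be almost complete: its degree is $\Theta(L^{K-3})$. Accepting approximate optima helps little, since a loss of a factor $\alpha$ lowers the exponent by only $\Theta(\alpha\log\alpha)$ when $K$ is large relative to $\alpha$. We then turn the degree bound into a regret bound for algorithms that rely on unimodality alone. None of this affects the results proved by Gauthier et al., which assume that a click depends only on its item and position.

*Table 1.* Smallest degree of a parametric graph, for $K\geqslant4$ and $L\geqslant2K$. Factors depending only on $K$ are omitted in the DCM rows.

| Model | Guarantee on local optima | Lower-bound | Upper-bound |
|---|---|---|---|
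| PBM | optimal | $L-1$ (Lemma 1) | $L-1$ (Gauthier et al., 2021) |
| DCM | optimal | $L^{K-3}$ (Theorem 1) | $L^{K-3}$ (Theorem 1) |
| DCM, $K\geqslant\mathrm{poly}(\alpha)$ | within a factor $\alpha\geqslant5$ | $L^{K-\mathcal O(\alpha\log\alpha)}$ (Theorem 2) | $L^{K-\Omega(\alpha\log\alpha)}$ (Theorem 2) |

Section 2 reviews related work and Section 3 defines the setting. Section 4 builds the graphs and the hard instances, which Section 5 analyzes. Section 6 concludes, and the lemmas are proved in the appendix.

## 2. Related Work

Combes & Proutière (2014) characterize the regret of unimodal bandits on a known graph. After GRAB, the approach was carried over to matchings (Gaudel & Rodet, 2022) and, with UniRank (Gauthier et al., 2022), to a family of click models containing PBM and CM. UniRank uses a graph on ordered partitions of the items. Like TopRank (Lattimore et al., 2018), it assumes that sorting the most attractive items is optimal, which fails for the number of clicks in DCM. These works construct specific graphs. We know of no earlier lower-bound that applies to all graphs learned from the leader.

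DCM is due to Guo et al. (2009). Katariya et al. (2016) learn it with a different reward, the probability that the user leaves satisfied, which is maximized by sorting. We keep the reward of Gauthier et al. (2021).

Our proofs borrow three standard tools:

- Forcing an edge by making a solution second best goes back to the lower-bounds on exact neighborhoods for the traveling salesman problem (Savage et al., 1976). Here the instances must also be indistinguishable from the leader.
- Backward recursions and adjacent exchanges are common for cascade-like models (Kempe & Mahdian, 2008).
- Our regret bound uses the change of measure of Lai & Robbins (1985), applied to the neighbors of the optimum as in Combes & Proutière (2014).

## 3. Learning to Rank with a Parametric Graph

Let $[n]=\{1,\dots,n\}$. A *recommendation* $\boldsymbol a=(a_1,\dots,a_K)$ is a list of $K$ distinct items of $[L]$. A *click model* gives, for each $\boldsymbol a$, the distribution $P_{\boldsymbol a}$ of the click vector in $\{0,1\}^K$.

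The *reward* $\mu_{\boldsymbol a}$ is the expected number of clicks, and $\mu^*=\max_{\boldsymbol a}\mu_{\boldsymbol a}$. The *gap* $\Delta$ is the smallest positive value of $\mu^*-\mu_{\boldsymbol a}$. At iteration $t$, an algorithm recommends $\boldsymbol a(t)$ and observes an independent draw from $P_{\boldsymbol a(t)}$. Its regret is $R(T)=T\mu^*-\mathbb E\sum_{t\leqslant T}\mu_{\boldsymbol a(t)}$.

**Definition 1** (Parametric Graph). *A parametric graph $\mathcal N$ maps each recommendation $\boldsymbol a$ and each distribution $P$ on $\{0,1\}^K$ to a set $\mathcal N(\boldsymbol a,P)$ of recommendations. Its degree is the largest size of such a set. It is static if it ignores $P$.*

The neighborhood may thus use everything that can be learned by replaying $\boldsymbol a$, with no limit on samples or computation. Some restriction on information is necessary, since a graph that knows the whole model can point directly to the optimum.

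**Definition 2** ($\alpha$-Unimodality). *A recommendation $\boldsymbol a$ is a local optimum if $\mu_{\boldsymbol b}\leqslant\mu_{\boldsymbol a}$ for all $\boldsymbol b\in\mathcal N(\boldsymbol a,P_{\boldsymbol a})$. A click model is $\alpha$-unimodal w.r.t. $\mathcal N$ if every local optimum satisfies $\alpha\mu_{\boldsymbol a}\geqslant\mu^*$. It is unimodal if this holds with $\alpha=1$.*

### 3.1. Click Models

Each item $i$ has an *attraction* $\theta_i\in[0,1]$. In PBM, clicks are independent, and position $k$ is clicked with probability $\kappa_k\theta_{a_k}$, where $\kappa_k\in(0,1]$.

In DCM, the user reads the list from the top and clicks on each examined item $i$ with probability $\theta_i$. After a click at position $k$, she leaves with the *termination probability* $v_k\in[0,1)$. CM is the limit case where all $v_k=1$.

Write $x_k=\theta_{a_k}$, and let $V_k$ be the expected number of clicks from position $k$ on, given that this position is examined. Then

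$$V_{K+1}=0,\qquad V_k=x_k+(1-v_kx_k)V_{k+1},\qquad \mu_{\boldsymbol a}=V_1. \tag{1}$$

The value $V_{K-1}=x_{K-1}+x_K-v_{K-1}x_{K-1}x_K$ is symmetric in the last two items. Hence the optimum of a DCM instance is never unique, and Definition 2 does not ask for uniqueness.

We denote by $D_\alpha(L,K)$ the smallest degree of a parametric graph w.r.t. which every DCM instance is $\alpha$-unimodal.

### 3.2. Relation with GRAB

GRAB's graph sorts the positions by decreasing click probability under $P_{\boldsymbol a}$. A neighbor either swaps two positions that are consecutive in this order, or replaces the item at the last one. Lemma 1 of Gauthier et al. (2021) states that every PBM instance is unimodal w.r.t. this graph, however ties are broken. Its degree cannot be improved.

**Lemma 1** (GRAB's Degree Is Optimal for PBM). *If every PBM instance is unimodal w.r.t. a parametric graph, then this graph has degree at least $L-1$.*

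*Remark 1* (GRAB's Graph on CM and DCM). Take $K=2$, $\boldsymbol\theta=(0.5,0.9,0.7)$ and $8/9<v_1\leqslant1$. Under $\boldsymbol a=(1,2)$, position 2 is the less clicked one, so the neighbors are $(2,1)$ and $(1,3)$. Neither is better than $\boldsymbol a$, whereas $(3,2)$ is. Hence GRAB's assumption fails for both models. For CM, allowing all $K(L-K)$ single replacements repairs it. For DCM, we show below that no graph of small degree does.

## 4. Graphs and Hard Instances

From now on, $K\geqslant4$ and $L\geqslant2K$.

**Two static graphs.**

- In $\mathcal G$, the neighbors of $\boldsymbol a$ are the recommendations sharing at least three items with $\boldsymbol a$, at any positions. The degree is at most $K^6L^{K-3}$.
- For $q<K$, let $Z(\boldsymbol a)$ be the $q$ items of smallest index that $\boldsymbol a$ does not display. In $\mathcal G_q$, the neighbors of $\boldsymbol a$ are the recommendations displaying at least $q$ items of $\{a_1,\dots,a_K\}\cup Z(\boldsymbol a)$. The degree is at most $(2K^2)^qL^{K-q}$.

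Both families of hard instances use the same effect. An attractive item brings a click but may end the session. Whether it helps at a given position therefore depends on the value of the rest of the list. Moving a few strong items between the top and the bottom can reverse this for all the positions in between, and the move pays only if almost all those positions are refilled at the same time.

**Instances for exact optimality.** Let $n=K-3$ and $\varepsilon=1/(10K^2)$. Call $2,\dots,K-2$ the *middle* positions, and set

$$v_1=\nu,\qquad v_k=\tfrac34+\tfrac{k}{8K}\ \text{ at middle positions},\qquad v_{K-1}=v_K=0,$$

where $\nu$ is given by Lemma 2. The instance $M_0$ has

$$\theta_1=1,\qquad\theta_2=\theta_3=\tfrac12,\qquad\theta_4=\dots=\theta_K=0,\qquad\theta_i=\varepsilon\ \text{ for } i>K.$$

For a tuple $\boldsymbol i=(i_1,\dots,i_n)$ of distinct items of $[L]\setminus[K]$, the instance $M_{\boldsymbol i}$ differs from $M_0$ only by $\theta_{i_j}=(n+2-j)\varepsilon$ for $j\in[n]$. We denote

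$$B_{\boldsymbol i}=\{(1,i_1,\dots,i_n,2,3),\ (1,i_1,\dots,i_n,3,2)\}.$$

**Instances for approximate optimality.** Let $m\geqslant4$ be an integer, let $s=\lceil2m\log(14m)\rceil$, and assume $K\geqslant s$. The termination probability is $1/4$ at the first $m$ positions, $1/2$ at the next $K-2m$, and $0$ at the last $m$.

For a set $H\subseteq[L]\setminus[K]$ of size $K-m$, the instance $M^H$ has attraction $1$ on $[m]$, attraction $0$ on $H$, and attraction $1/m$ elsewhere.

## 5. Theoretical Analysis

We first state the three theorems, then the lemmas on which they rest, and finally assemble the proofs.

**Theorem 1** (Optimal Degree for DCM). *For $K\geqslant4$ and $L\geqslant2K$,*

$$\frac{(L-K)!}{(L-2K+3)!}\ \leqslant\ D_1(L,K)\ \leqslant\ K^6L^{K-3}.$$

*The upper-bound is attained by a static graph. In particular, $D_1(L,K)=\Theta(L^{K-3})$ for fixed $K$.*

**Theorem 2** (Trade-off between Degree and Approximation). *Let $\alpha\geqslant5$ and $L\geqslant2K$, and denote*

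$$m=\lceil4\alpha\rceil,\qquad s=\lceil2m\log(14m)\rceil,\qquad q=\left\lfloor\tfrac14(\alpha-1)\log(\alpha-1)\right\rfloor.$$

1. *If $K\geqslant s$, then $D_\alpha(L,K)\geqslant\binom Ks^{-1}\left(\frac{L-K}{K}\right)^{K-s}$.*
2. *If $K\geqslant4q^3$, then $D_\alpha(L,K)\leqslant(2K^2)^qL^{K-q}$, with a static graph.*

*Both $s$ and $q$ are $\Theta(\alpha\log\alpha)$, with universal constants.*

An algorithm is *consistent* on a click model if $R(T)=o(T^\eta)$ for all $\eta>0$.

**Theorem 3** (Lower-Bound on the Regret under Unimodality Alone). *Let $K\geqslant4$ and $L\geqslant2K$. Let $\mathcal N$ be any parametric graph w.r.t. which every DCM instance is unimodal. Consider an algorithm that is consistent on every click model unimodal w.r.t. $\mathcal N$. On the DCM instance $M_0$, whose gap depends only on $K$,*

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ \geqslant\ \frac1{2000}\cdot\frac{(L-K)!}{(L-2K+3)!}.$$

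For $K\geqslant5$, such an algorithm therefore cannot have an $\mathcal O(L/\Delta\log T)$ regret, whichever graph is chosen.

The lower-bounds follow from a description of the improving recommendations in the hard instances.

**Lemma 2** (Improvements in $M_{\boldsymbol i}$). *There is $\nu\in(0,1/10)$, depending only on $K$, such that for every tuple $\boldsymbol i$:*

1. *in $M_0$, the optimal reward is $\mu_0=2-3\nu/4$, and every optimal recommendation displays exactly the items of $[K]$;*
2. *in $M_{\boldsymbol i}$, the recommendations with a reward above $\mu_0$ are exactly those of $B_{\boldsymbol i}$;*
3. *in $M_0$, both elements of $B_{\boldsymbol i}$ have the same reward, which lies in $[\mu_0-\frac1{40},\ \mu_0-\frac1{2400}]$.*

**Lemma 3** (Improvements in $M^H$). *In $M^H$, we have $\mu^*\geqslant m$, and $\boldsymbol a=(1,\dots,K)$ has $\mu_{\boldsymbol a}<4$. Every recommendation better than $\boldsymbol a$ displays more than $K-s$ items of $H$.*

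The upper-bounds follow from the next two lemmas.

**Lemma 4** (Three Items Can Be Kept). *Every DCM instance is unimodal w.r.t. $\mathcal G$.*

**Lemma 5** (Approximate Unimodality of $\mathcal G_q$). *Let $\alpha\geqslant5$, let $q$ be as in Theorem 2, and assume $K\geqslant4q^3$. Then every DCM instance is $\alpha$-unimodal w.r.t. $\mathcal G_q$.*

*Proof of Theorem 1.* The upper-bound is Lemma 4. For the lower-bound, let every DCM instance be unimodal w.r.t. $\mathcal N$, and let $\boldsymbol a$ be optimal in $M_0$. By Lemma 2, $\boldsymbol a$ displays only items of $[K]$. It therefore has the same distribution $P_{\boldsymbol a}$, and the same neighborhood, in $M_0$ and in every $M_{\boldsymbol i}$.

In $M_{\boldsymbol i}$, the recommendation $\boldsymbol a$ is sub-optimal and only $B_{\boldsymbol i}$ improves on it. Hence

$$\mathcal N(\boldsymbol a,P_{\boldsymbol a})\cap B_{\boldsymbol i}\neq\varnothing\quad\text{for every }\boldsymbol i\text{ and every }\boldsymbol a\text{ optimal in }M_0. \tag{2}$$

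The sets $B_{\boldsymbol i}$ are disjoint, and there are $(L-K)!/(L-2K+3)!$ of them. □

*Proof of Theorem 2.* The second claim is Lemma 5. For the first one, let every DCM instance be $\alpha$-unimodal w.r.t. $\mathcal N$. The neighborhood of $\boldsymbol a=(1,\dots,K)$ in $M^H$ does not depend on $H$. By Lemma 3, $\alpha\mu_{\boldsymbol a}<4\alpha\leqslant\mu^*$. So for every $H$, some neighbor displays at least $K-s$ items of $H$.

Draw $H$ uniformly. A fixed recommendation displays at least $K-s$ items of $H$ with probability at most $\binom Ks\left(\frac K{L-K}\right)^{K-s}$. A union bound over the neighbors gives the claim. □

*Proof of Theorem 3.* The set of rewards in $M_0$ is the same for all $L\geqslant2K$, so the gap depends only on $K$.

Fix $\boldsymbol i$. Define a click model $M'$ from $M_0$ by replacing $P_{\boldsymbol b}$, for both $\boldsymbol b\in B_{\boldsymbol i}$, with

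$$P'_{\boldsymbol b}=\tfrac12P_{\boldsymbol b}+\tfrac12\delta_{(1,\dots,1)}.$$

Then $\mathrm{KL}(P_{\boldsymbol b},P'_{\boldsymbol b})\leqslant\log2$. The two new rewards are equal and at least $\frac12+\frac K2>\mu_0+\frac12$, so $B_{\boldsymbol i}$ is the set of optima of $M'$.

The model $M'$ is unimodal w.r.t. $\mathcal N$. Indeed, any $\boldsymbol a\notin B_{\boldsymbol i}$ keeps its reward and its neighborhood, and no reward decreases. If $\boldsymbol a$ is sub-optimal in $M_0$, it keeps a better neighbor. If it is optimal in $M_0$, it has one by (2). So the algorithm is consistent on both $M_0$ and $M'$.

Let $T_{\boldsymbol i}$ count the iterations up to $T$ with $\boldsymbol a(t)\in B_{\boldsymbol i}$, and let $E=\{T_{\boldsymbol i}\leqslant T/2\}$. Consistency and Markov's inequality give $\mathbb P_0(E)\to1$ and $\mathbb P'(E)=o(T^{\eta-1})$ for all $\eta>0$. By the chain rule and the data-processing inequality for the Kullback-Leibler divergence,

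$$\mathbb E_0[T_{\boldsymbol i}]\log2\ \geqslant\ \mathbb P_0(E)\log\frac1{\mathbb P'(E)}-\log2 .$$

Thus $\liminf\mathbb E_0[T_{\boldsymbol i}]/\log T\geqslant1/\log2$. By Lemma 2, $R(T)\geqslant\sum_{\boldsymbol i}\mathbb E_0[T_{\boldsymbol i}]/2400$, and $2400\log2<2000$. □

### 5.1. Discussion

**Quality of local optima.** Choose $m$ as large as possible subject to $s\leqslant K/2$. For large $K$, the proof of Theorem 2 then applies to every graph of degree below $\left(\frac{L-K}{4K}\right)^{K/2}$. On some instance, such a graph has a local optimum with fewer than 4 expected clicks, while the optimum has $\Omega(K/\log K)$. This is within a logarithmic factor of a trivial guarantee: the static graph of degree $L-1$ that can bring any item to the first position ensures $\mu_{\boldsymbol a}\geqslant\max_i\theta_i\geqslant\mu^*/K$.

**More information.** Within each hard family, all instances have the same termination probabilities. The degree bounds therefore hold even if these are known.

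The lower-bound of Theorem 1 also extends to neighborhoods that depend on the distributions of $u$ other recommendations, chosen adaptively. In $M_0$, these display at most $uK$ items, and (2) still holds for the tuples avoiding those items. The bound thus holds with $L-uK$ in place of $L$, as long as $L-uK\geqslant2K$.

**The cost comes from unimodality.** An algorithm that uses the form of DCM avoids the factor $L^{K-3}$.

**Lemma 6** (A Regret Linear in $L$ for DCM). *For fixed $K$, an algorithm given $T\geqslant L$ and a lower-bound $\Delta\in(0,1]$ on the gap achieves $R(T)=\mathcal O(L\Delta^{-2}\log T)$ on every DCM instance.*

Theorem 3 remains true with this side information, since the models $M'$ have a larger gap than $M_0$.

**Scope.** Our hard instances have non-monotone termination probabilities. We claim no lower-bound for monotone ones, for the reward of Katariya et al. (2016), or for graphs on other objects, such as UniRank's partitions.

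## 6. Conclusion

We determined how sparse a graph learned from the leader can be when the reward is the number of clicks. GRAB's degree $L-1$ is optimal for PBM. For DCM, with fixed $K\geqslant4$ and $L\geqslant2K$, the optimal degree is $\Theta(L^{K-3})$, and learning the graph gains nothing in the exponent. For $K$ large relative to $\alpha$, tolerating a factor $\alpha\geqslant5$ gives the exponent $K-\Theta(\alpha\log\alpha)$.

The exact trade-off when $\alpha$ is comparable to $K$ remains open, with a factor $\log K$ between our bounds on the approximation ratio.

---

Appendix A gathers elementary facts on DCM. Appendices B to G prove Lemmas 1 to 6, in this order.

## A. Preliminary to the Analysis of DCM

Recursion (1) defines $V_k$ for any vector $\boldsymbol x\in[0,1]^K$ of attractions. We write $V_k(\boldsymbol x)$ or $V_k(\boldsymbol a)$ when needed. The *examination probability* and the *slope* at position $k$ are

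$$\chi_k=\prod_{j<k}(1-v_jx_j)>0,\qquad d_k=1-v_kV_{k+1}.$$

We have $V_k=V_{k+1}+x_kd_k$ and $V_1=\sum_{j<k}\chi_jx_j+\chi_kV_k$. Hence

$$\text{replacing }x_k\text{ by }z\text{ changes }V_1\text{ by }\chi_kd_k(z-x_k). \tag{3}$$

The slopes $d_{K-1}$ and $d_K$ are always positive, as $V_K\leqslant1$.

Expanding (1) gives, for any real $W$,

$$1-v_kV_k=(1-v_kx_k)(1-v_kV_{k+1}), \tag{4}$$

$$V_k-W=(1-v_kW)x_k+(1-v_kx_k)(V_{k+1}-W). \tag{5}$$

Expanding it twice shows that

$$\text{exchanging }x_k\text{ and }x_{k+1}\text{ changes }V_k\text{ by }(x_{k+1}-x_k)(v_{k+1}-v_k)V_{k+2}. \tag{6}$$

Finally, let $h$ and $\ell$ be the largest and the smallest attraction among the items that $\boldsymbol a$ does not display. If no single replacement improves $\boldsymbol a$, then (3) gives

$$d_k(\boldsymbol a)>0\ \Rightarrow\ x_k\geqslant h,\qquad d_k(\boldsymbol a)<0\ \Rightarrow\ x_k\leqslant\ell. \tag{7}$$

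## B. Proof of Lemma 1 (GRAB's Degree Is Optimal for PBM)

Let $\boldsymbol a=(1,\dots,K)$. Start from $\theta_k=\kappa_k=2^{-k}$ for $k\leqslant K$, and $\theta_i=0$ for $i>K$. For a small $\eta\geqslant0$, consider the following $L-1$ modifications, none of which changes $P_{\boldsymbol a}$.

- For some $i>K$, set $\theta_i=2^{-K}+\eta$. Let $\boldsymbol b$ be $\boldsymbol a$ with item $i$ at position $K$.
- For some $k<K$, set
$$\theta_k=2^{-k-\frac12-\eta},\quad\theta_{k+1}=2^{-k-\frac12+\eta},\quad\kappa_k=2^{-k+\frac12+\eta},\quad\kappa_{k+1}=2^{-k-\frac32-\eta}.$$
Let $\boldsymbol b$ be $\boldsymbol a$ with positions $k$ and $k+1$ swapped.

In each case, $\boldsymbol\kappa$ is strictly decreasing. At $\eta=0$, the rearrangement inequality shows that $\boldsymbol a$ and $\boldsymbol b$ are the only optima. By continuity, for small $\eta>0$, $\boldsymbol b$ is the only recommendation better than $\boldsymbol a$. So $\mathcal N(\boldsymbol a,P_{\boldsymbol a})$ contains these $L-1$ distinct recommendations. □

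## C. Proof of Lemma 2 (Improvements in $M_{\boldsymbol i}$)

Call items $1,2,3$ *large* and the others *small*. In $M_0$ and in every $M_{\boldsymbol i}$, a small item has attraction at most $K\varepsilon$. The displayed small items thus have total attraction at most $1/10$. The middle termination probabilities are strictly increasing and lie in $[3/4,7/8]$.

**Best filling of the middle.** Let $X$ be the set of vectors $\boldsymbol x=(x_2,\dots,x_{K-2})$ with entries in $\{0,\varepsilon,\dots,(n+1)\varepsilon\}$, in which each value above $\varepsilon$ appears at most once. Place items 2 and 3 last, so that $V_{K-1}=1$. By (5) with $W=1$, we get $V_2=1+g(\boldsymbol x)$, where

$$g(\boldsymbol x)=\sum_{k=2}^{K-2}(1-v_k)x_k\prod_{j=2}^{k-1}(1-v_jx_j)\in\left[0,\tfrac1{40}\right].$$

In the same way, $1\leqslant V_k\leqslant41/40$ for $2\leqslant k\leqslant K-1$. So all middle slopes are at least $1-\frac78\cdot\frac{41}{40}>0$.

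By (3), a maximizer of $g$ on $X$ uses all $n$ values above $\varepsilon$. By (6), it lists them in decreasing order. The unique maximizer is therefore $\boldsymbol x^*=((n+1)\varepsilon,\dots,2\varepsilon)$.

Let $g^*=g(\boldsymbol x^*)$. The products in $g$ lie in $[9/10,1]$. The entries of $\boldsymbol x^*$ are at least $2\varepsilon$ and sum to $n/(20K)\geqslant1/80$. Hence

$$g^*\geqslant\tfrac18\cdot\tfrac9{10}\cdot\tfrac1{80}=\tfrac9{6400},\qquad g(\varepsilon,\dots,\varepsilon)\leqslant\tfrac12\cdot\tfrac{10}9\,g^*=\tfrac59g^*. \tag{8}$$

**Choice of $\nu$.** Pick $\gamma\in[\frac89g^*,g^*)$ such that $\gamma>g(\boldsymbol x)$ for all $\boldsymbol x\in X\setminus\{\boldsymbol x^*\}$. This choice depends only on $K$. Set $\nu=4\gamma/(1+4\gamma)$. Then $0<\nu<1/10$ and $(1-\nu)\gamma=\nu/4$. Let $\mu_0=2-3\nu/4$.

**Rewards.** In $M_0$ or $M_{\boldsymbol i}$, each recommendation falls in one of three cases.

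*(a) The large items do not occupy the positions $\{1,K-1,K\}$.* If one of them is missing, they collect at most $3/2$ clicks. Otherwise, one of them is in the middle. The first such item precedes another large item, because at most one large item is at position 1. This later item loses at least $\frac34\cdot\frac12\cdot\frac12=\frac3{16}$ of a click. In both situations, the reward is at most $2-\frac3{16}+\frac1{10}<2-\frac3{40}<\mu_0$.

*(b) The large items occupy these positions, and item 1 is not first.* Then $V_{K-1}=3/2$. Since $1-\frac32v_k<0$ in the middle, (5) with $W=3/2$ gives $V_2\leqslant3/2$, with equality exactly when all middle attractions are zero. The reward is $\frac12+(1-\frac\nu2)V_2\leqslant\mu_0$. Equality holds exactly when the middle displays the items $4,\dots,K$.

*(c) Item 1 is first, and items 2 and 3 are last.* The middle attractions form some $\boldsymbol x\in X$, and the reward is

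$$1+(1-\nu)(1+g(\boldsymbol x))=\mu_0+(1-\nu)(g(\boldsymbol x)-\gamma).$$

This is above $\mu_0$ if $\boldsymbol x=\boldsymbol x^*$, and below $\mu_0$ otherwise.

The vector $\boldsymbol x^*$ is not available in $M_0$. In $M_{\boldsymbol i}$, it corresponds exactly to $B_{\boldsymbol i}$. This proves the first two claims.

In $M_0$, both elements of $B_{\boldsymbol i}$ fall short of $\mu_0$ by $(1-\nu)(\gamma-g(\varepsilon,\dots,\varepsilon))$. This quantity is at most $1/40$. By (8), it is at least $\frac9{10}\cdot\frac{g^*}3>\frac1{2400}$. □

## D. Proof of Lemma 3 (Improvements in $M^H$)

Displaying the items of $H$ and then those of $[m]$ gives $m$ clicks, so $\mu^*\geqslant m$.

For any recommendation, let $W=V_{m+1}$, and let $\sigma\leqslant m$ be the total attraction at the last $m$ positions. Applying (4) on the first two blocks gives

$$4-V_1=(4-W)\prod_{k\leqslant m}\left(1-\frac{x_k}4\right),\qquad 2-W=(2-\sigma)\prod_{m<k\leqslant K-m}\left(1-\frac{x_k}2\right). \tag{9}$$

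Suppose the recommendation displays at least $s$ items outside $H$. Then at least $s-2m$ of them are in the second block, so the second product is at most

$$\left(1-\frac1{2m}\right)^{s-2m}\leqslant\frac e{14m}\leqslant\frac1{5m}. \tag{10}$$

This applies to $\boldsymbol a$, for which $\sigma=1$. Hence $0<2-W\leqslant1/20$, and

$$0<4-\mu_{\boldsymbol a}\leqslant\tfrac{41}{20}\left(\tfrac34\right)^m<1.6\left(\tfrac34\right)^{m-1}.$$

Now let $\boldsymbol b$ display at least $s$ items outside $H$. We show that $\mu_{\boldsymbol b}\leqslant\mu_{\boldsymbol a}$.

If the first block of $\boldsymbol b$ displays the items of $[m]$, then all its other attractions are at most $1/m$. By (9), its value of $W$ is at most that of $\boldsymbol a$, and $\mu_{\boldsymbol b}\leqslant\mu_{\boldsymbol a}$.

Otherwise, the first block has an attraction at most $1/m\leqslant1/4$, so the first product in (9) is at least $\frac{15}{16}(\frac34)^{m-1}$. By (9) and (10), $W\leqslant2+1/5$. Therefore

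$$4-\mu_{\boldsymbol b}\geqslant\tfrac95\cdot\tfrac{15}{16}\left(\tfrac34\right)^{m-1}>1.6\left(\tfrac34\right)^{m-1}>4-\mu_{\boldsymbol a}.\qquad\square$$

## E. Proof of Lemma 4 (Three Items Can Be Kept)

Assume that $\boldsymbol a$, with attractions $\boldsymbol x$, is a sub-optimal local optimum of $\mathcal G$. Single replacements keep $K-1\geqslant3$ items, so (7) holds.

Let $i$ and $i'$ be two most attractive items of $\boldsymbol a$, and let $C$ be the set of its other items. The last two slopes are positive, so $\theta_i,\theta_{i'}\geqslant h$ by (7). Thus $i$ and $i'$ are two most attractive items of $[L]$.

Some optimal recommendation $\boldsymbol b$ displays both of them. Indeed, if one is missing, then one of the last two positions holds an item outside $\{i,i'\}$. By (3), putting the missing item there does not lower the reward.

Let $\boldsymbol y$ be the attractions of $\boldsymbol b$. Since $\boldsymbol b$ is not a neighbor, its other $K-2$ items are not displayed by $\boldsymbol a$. Let $Y$ be the set of their positions. Note that $y_k\geqslant\ell$ for every $k\in[K]$.

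For $k\in Y$ and $c\in C$, putting $c$ at position $k$ of $\boldsymbol b$ gives a neighbor of $\boldsymbol a$, which must be strictly worse than $\boldsymbol b$. By (3),

$$d_k(\boldsymbol b)(\theta_c-y_k)<0\qquad\text{for all }k\in Y,\ c\in C. \tag{11}$$

In particular, $d_k(\boldsymbol b)\neq0$ on $Y$.

**Case 1: $d_k(\boldsymbol b)>0$ for some $k\in Y$.** By (11), all items of $C$ have attraction below $h$. By (7), their positions in $\boldsymbol a$ have non-positive slopes. So $i$ and $i'$ are last in $\boldsymbol a$, and $d_k(\boldsymbol a)\leqslant0$ for all $k\leqslant K-2$.

As $V_{K-1}$ is symmetric and non-decreasing in the last two attractions, $V_{K-1}(\boldsymbol b)\leqslant V_{K-1}(\boldsymbol a)$. If $k\leqslant K-2$ and $V_{k+1}(\boldsymbol b)\leqslant V_{k+1}(\boldsymbol a)$, then

$$V_k(\boldsymbol b)\leqslant y_k+(1-v_ky_k)V_{k+1}(\boldsymbol a)=V_k(\boldsymbol a)+(y_k-x_k)d_k(\boldsymbol a)\leqslant V_k(\boldsymbol a).$$

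The last step holds because either $d_k(\boldsymbol a)=0$, or $d_k(\boldsymbol a)<0$ and $x_k\leqslant\ell\leqslant y_k$. By induction, $\mu_{\boldsymbol b}\leqslant\mu_{\boldsymbol a}$, a contradiction.

**Case 2: $d_k(\boldsymbol b)<0$ for all $k\in Y$.** The last two slopes are positive, so $Y=[K-2]$. By (11), all items of $\boldsymbol a$ have attraction above $\ell$. Then (7) gives $d_1(\boldsymbol a)\geqslant0$, and (4) gives $v_1\mu_{\boldsymbol a}\leqslant1$.

Let $\boldsymbol b'$ be $\boldsymbol b$ with an item of $C$ at position 1. It is a neighbor of $\boldsymbol a$, and $d_1(\boldsymbol b')=d_1(\boldsymbol b)<0$. By (4), $v_1\mu_{\boldsymbol b'}>1$. So $\mu_{\boldsymbol b'}>\mu_{\boldsymbol a}$, a contradiction. □

## F. Proof of Lemma 5 (Approximate Unimodality of $\mathcal G_q$)

Let $\beta=\alpha-1\geqslant4$, so that $1\leqslant q\leqslant\frac14\beta\log\beta$. Assume that $\boldsymbol a$ is a local optimum of $\mathcal G_q$ with $\mu^*>\alpha\mu_{\boldsymbol a}$. Single replacements are neighbors, so (7) holds.

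Let $p=\max_i\theta_i$, which is positive since $\mu^*>0$. Some neighbor has a most attractive item first, so $p\leqslant\mu_{\boldsymbol a}$.

Let $\boldsymbol b$ be optimal, with attractions $\boldsymbol y$. It is not a neighbor, so it shares fewer than $q$ items with $\boldsymbol a$. Denote

$$J=K-q\geqslant3q,\qquad\chi=\chi_{J+1}(\boldsymbol b),\qquad U=V_{J+1}(\boldsymbol b)\leqslant qp.$$

Given a set $S$ of $q$ items and a set $Q$ of $q$ positions, we *insert $S$ at $Q$* as follows. Each item of $S$ missing from $\boldsymbol b$ overwrites a distinct position of $Q$ that holds an item outside $S$. There are enough such positions. If $S\subseteq\{a_1,\dots,a_K\}\cup Z(\boldsymbol a)$, the result is a neighbor of $\boldsymbol a$, so its reward is at most $\mu_{\boldsymbol a}$.

**Step 1: the clicks of $\boldsymbol b$ come from its last $q$ positions.** Inserting $Z(\boldsymbol a)$ at the last $q$ positions leaves the first $J$ unchanged. These $J$ positions therefore collect at most $\mu_{\boldsymbol a}$ clicks in $\boldsymbol b$. Hence

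$$\chi U>\beta\mu_{\boldsymbol a}\geqslant\beta p. \tag{12}$$

Since $\chi\leqslant1$ and $U\leqslant qp$, we get $U>\beta p$, $q>\beta$ and $\chi>1/q$.

**Step 2: most earlier termination probabilities are large.** Let $Q$ consist of $q$ positions of $[J]$ with the smallest termination probabilities, and let $\bar v$ be the largest of these probabilities.

Inserting $Z(\boldsymbol a)$ at $Q$ leaves $U$ unchanged and multiplies $\chi$ by at least $(1-h\bar v)^q$. By (12), $(1-h\bar v)^q<1/\beta$. Using $1-e^{-u}\geqslant u/2$ for $u\in[0,1]$, we get

$$h\bar v>1-e^{-(\log\beta)/q}\geqslant\frac{\log\beta}{2q}. \tag{13}$$

In particular, $h>0$ and $\bar v\geqslant1/(2q)$. At least $J-q$ positions of $[J]$ have $v_k\geqslant\bar v$.

**Step 3: negative slopes cost $\boldsymbol a$ little.** First, $\boldsymbol a$ displays fewer than $q$ items of attraction at most $\ell$. Otherwise, insert $q$ of them at $q$ positions of $[J]$ where $\boldsymbol b$ holds items not displayed by $\boldsymbol a$. This keeps $U$ and does not lower $\chi$, so by (12) the result is better than $\boldsymbol a$, which is impossible. By (7), $\boldsymbol a$ thus has fewer than $q$ negative slopes.

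Secondly, at least $J-2q$ positions of $[J]$ have both $v_k\geqslant\bar v$ and $y_k\geqslant\ell$. Moreover, $J-2q\geqslant4q^3-3q\geqslant4q^2\log q$. Therefore

$$\frac1q<\chi\leqslant\exp\left(-\frac{\ell}{2q}\cdot4q^2\log q\right)=q^{-2q\ell},$$

which gives $q\ell<1/2$.

Let $r_k=1-\ell$ if $d_k(\boldsymbol a)<0$, and $r_k=1$ otherwise. Then $\prod_kr_k\geqslant1-q\ell>1/2$.

**Step 4: comparison of $\boldsymbol a$ with a scaled copy of $\boldsymbol b$.** For every position $k$ and every $z\in[0,h]$,

$$V_k(\boldsymbol a)\geqslant r_k\big(V_{k+1}(\boldsymbol a)+z\,d_k(\boldsymbol a)\big)=r_k\big(z+(1-v_kz)V_{k+1}(\boldsymbol a)\big). \tag{14}$$

Indeed, by (7):

- if $d_k(\boldsymbol a)>0$, the attraction at position $k$ is at least $h\geqslant z$;
- if $d_k(\boldsymbol a)=0$, both sides are equal;
- if $d_k(\boldsymbol a)<0$, this attraction is at most $\ell$, so $V_k(\boldsymbol a)\geqslant(1-\ell)V_{k+1}(\boldsymbol a)$.

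Set $z_k=0$ for $k\leqslant J$, and $z_k=(h/p)y_k$ for $k>J$. Backward induction with (14) gives $V_k(\boldsymbol a)\geqslant V_k(\boldsymbol z)\prod_{j\geqslant k}r_j$.

Lowering attractions can only raise examination probabilities. So $V_k(\boldsymbol z)=V_{J+1}(\boldsymbol z)\geqslant(h/p)U$ for $k\leqslant J+1$. With Steps 1 and 3,

$$V_k(\boldsymbol a)>\frac{h\beta}2\qquad\text{for all }k\leqslant J+1.$$

At least $J-q\geqslant q$ positions of $[J]$ have $v_k\geqslant\bar v$. By Step 3, one of them has $d_k(\boldsymbol a)\geqslant0$. At this position, (13) gives

$$1\geqslant v_kV_{k+1}(\boldsymbol a)>\frac{h\bar v\beta}2>\frac{\beta\log\beta}{4q}\geqslant1,$$

a contradiction. □

## G. Proof of Lemma 6 (A Regret Linear in $L$ for DCM)

Sort the items by attraction, and call *extreme* the first $K$ and the last $K$. Whatever the termination probabilities, some optimal recommendation displays only extreme items. Indeed, if another item is displayed, then one item is unused at each end of the order. By (3), one of these two can replace it without loss.

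The algorithm first displays each item at position 1 for $\mathcal O(K^4\Delta^{-2}\log(LT))$ iterations. By Hoeffding's inequality, with probability at least $1-1/T$, all attractions are then estimated within $\Delta/(3K^2)$.

Since $|\chi_kd_k|\leqslant K$, (3) shows that replacing the attractions by these estimates changes every reward by at most $\Delta/3$. So any optimum for the estimated attractions and the true termination probabilities is a true optimum. In particular, some true optimum displays only items that are extreme for the estimates.

The algorithm then runs UCB1 on the at most $(2K)^K$ recommendations made of these items, with rewards divided by $K$. On $N$ arms with rewards in $[0,1]$ and positive gaps at least $\delta$, UCB1 has regret $\mathcal O(N\delta^{-1}\log T)$ (Auer et al., 2002). The failure event contributes at most $K$ to the regret. For fixed $K$ and $T\geqslant L$, the total is $\mathcal O(L\Delta^{-2}\log T)$. □
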